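\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Phase Diagram of Dropout\\ for Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a wide two-layer neural network is trained by gradient descent with dropout, its behavior depends on how the learning rate and the keep rate scale with the width. Chizat, Marion and Yesbay proved that every nondegenerate scaling but a critical one leads to a discrete-time jump process, a possibly penalized Wasserstein gradient flow, or a continuous-time jump process. Their proof has a separate argument for each limit. We derive all three limits, under the same assumptions, from a single mean-square estimate. The idea is to couple the dropout masks with the limit so that, on a suitable time grid, a limit neuron follows nearly the same recursion as a trained neuron. The estimate is quantitative and uniform over bounded time intervals. It therefore also gives pathwise convergence to the continuous-time jump process, which the original work left open.
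\end{abstract}

\section{Introduction}\label{sec:intro}

Dropout \citep{srivastava2014} trains a neural network by computing each gradient on a random subnetwork. For two-layer networks trained without it, the mean-field scaling gives a tractable description of large widths: the distribution of the neurons follows a Wasserstein gradient flow \citep[e.g.][]{chizat2018,mei2018}. \citet{cmy2025} determined what becomes of this description under dropout. The flow may persist, acquire a penalty, or give way to a jump process, depending on the joint scaling of the hyperparameters.

Their proof takes the phases one at a time. The discrete-time limit follows from a direct coupling. The flow limit follows from a stochastic approximation theorem, applied after splitting the noise into four terms. The continuous-time jump limit is the most demanding. It uses two fixed-point arguments, a comparison of processes after equal numbers of jumps, and four auxiliary results on jump times.

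We know of no other proof of this classification. The closest later work is that of \citet{maass2026}, who obtain a quantitative discrete-time limit for ResNets at a fixed keep rate. In kinetic theory, \citet{borghi2025} show that a particle scheme with Bernoulli updates converges to a jump equation, by estimating the sampling and time-discretization errors separately. Neither work treats the whole phase diagram.

\paragraph{Contributions.}
We prove the main theorem of \citet{cmy2025}, recalled as Theorem~\ref{thm:main}, including existence and uniqueness of the limits. The entire proof is in Section~\ref{sec:proof}. Three choices make it short.
\begin{itemize}
\item We compare trained and limit neurons step by step, in mean square. One computation then covers all the limits (Proposition~\ref{prop:coupling}), and only a few lines of it depend on the phase.
\item In the continuous-time jump phase, we \emph{define} the masks from the Poisson clocks of the limit: a neuron is active at step $k$ if its clock rings in the $k$-th cell of a fixed grid. There are then no jump times or jump counts to compare.
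\item We write the flow and the jump process as one equation driven by a clock. One fixed-point argument, on the $\RR^m$-valued predictor, then solves both limit equations (Proposition~\ref{prop:posed}).
\end{itemize}
As a by-product, we obtain pathwise convergence in all three cases (Section~\ref{sec:paths}).

The tools are classical. Coupling particles with independent copies of their limit goes back to \citet{mckean1967} and \citet{sznitman1991}; see \citet{graham1992} and \citet{andreis2018} for equations with jumps, and \citet{mei2019} for neural networks. Deducing a global error bound from the mean and the mean square of a one-step error is the principle of \citet{milstein1987}. We also borrow from \citet{cmy2025}. The limit processes are theirs, and they too use synchronous couplings in the first two phases. They isolate the mask of the updated neuron, as in~\eqref{eq:X-step} below, in their informal discussion of the critical case. Finally, our Poisson coupling is a variant of theirs: they round each waiting time, so that rounding errors add up, whereas we round the ringing times themselves.

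\section{Setup}\label{sec:setup}

\paragraph{Network.}
A neuron with weights $x\in\RR^p$ produces a vector $\phi(x)\in\RR^m$ of outputs on the $m$ training inputs. A network with neurons $x^1,\dots,x^n$ predicts $\frac1n\sum_j\phi(x^j)$, and the target is $y\in\RR^m$. We write $|\cdot|$ for the Euclidean norm.

\begin{assumption}[Regularity]\label{ass:phi}
The map $\phi$ is bounded and differentiable, and its Jacobian $D\phi:\RR^p\to\RR^{m\times p}$ is bounded and Lipschitz.
\end{assumption}

\paragraph{Masks.}
Let $q_n\in(0,1]$ be the keep rate at width $n$. At each step $k\ge1$, each neuron $i$ is \emph{active} with probability $q_n$, independently over $i$ and $k$. Its mask is $\eta^i_k=1/q_n-1$ if it is active, and $\eta^i_k=-1$ otherwise. Thus $\E\eta^i_k=0$ and $\E(\eta^i_k)^2\le1/q_n$.

\paragraph{Training.}
Let $\xi^1,\xi^2,\dots$ be i.i.d.\ with law $\mu_0$ and independent of the masks. Gradient descent on the masked squared loss, with learning rate $\tau_n>0$ in the mean-field scaling, starts from $X^i_0=\xi^i$ and iterates
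\begin{equation}\label{eq:GD}
X^i_{k+1}=X^i_k-\tau_n(1+\eta^i_{k+1})\,D\phi(X^i_k)^\top\Big(\frac1n\sum_{j=1}^n(1+\eta^j_{k+1})\phi(X^j_k)-y\Big),\qquad 1\le i\le n.
\end{equation}
We leave the dependence of $X^i_k$ and $\eta^i_k$ on $n$ implicit, and set $\hat\mu^n_k=\frac1n\sum_i\delta_{X^i_k}$.

\section{Main result: the large-width limits}\label{sec:main}

\subsection{Notation for the limit equations}

Let $\Pp_1$ be the set of probability measures on $\RR^p$ with a finite first moment. We equip it with the distance $W_1(\mu,\nu)=\inf\E|Z-Z'|$, where the infimum is over couplings of $Z\sim\mu$ and $Z'\sim\nu$. The image of $\mu$ under a map $S$ is denoted by $S_\#\mu$. The predictor, the potential and the penalty are
\[
f(\mu)=\int\phi\dd\mu,\qquad V[\mu](x)=\phi(x)^\top(f(\mu)-y),\qquad P(x)=\tfrac12|\phi(x)|^2 .
\]

\subsection{Statement}

\begin{assumption}[Scaling]\label{ass:scaling}
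As $n\to\infty$, the quantities $\tau_n$, $q_n$, $\alpha_n=\tau_n/q_n$ and $\beta_n=1/(nq_n)$ converge to finite numbers $\tau$, $q$, $\alpha$ and $\beta$.
\end{assumption}

\begin{theorem}[\citealp{cmy2025}]\label{thm:main}
Under Assumptions~\ref{ass:phi} and~\ref{ass:scaling}, and for $\mu_0\in\Pp_1$, exactly one of the following cases occurs.
\begin{enumerate}[label=(\Roman*)]
\item\label{I} \emph{(Discrete-time jumps)} $\tau>0$. Then $q,\alpha>0$ and $\beta=0$. For every $k\in\NN$, $\E W_1(\hat\mu^n_k,\rho_k)\to0$, where $\rho_0=\mu_0$ and
\[
\rho_{k+1}=q\,(\Id-\alpha\nabla V[\rho_k])_\#\rho_k+(1-q)\rho_k .
\]
\item\label{II} \emph{(Gradient flow)} $\tau=\alpha=0$. Then the equation
\[
\partial_t\rho_t=\nabla\cdot\big(\rho_t(\nabla V[\rho_t]+\beta\nabla P)\big),\qquad\rho_0=\mu_0,
\]
has a unique weak solution $\rho\in\Cc(\RR_+;\Pp_1)$, and $\E W_1(\hat\mu^n_{\lfloor t/\tau_n\rfloor},\rho_t)\to0$ for every $t\ge0$.
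\item\label{III} \emph{(Continuous-time jumps)} $\tau=0$, $\alpha>0$ and $\beta=0$. Then the same conclusions hold for the equation
\[
\partial_t\rho_t=\alpha^{-1}\big((\Id-\alpha\nabla V[\rho_t])_\#\rho_t-\rho_t\big),\qquad\rho_0=\mu_0 .
\]
\item\label{IV} \emph{(Critical scaling)} $\tau=0$, $\alpha>0$ and $\beta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The four conditions are exclusive and exhaustive. Since $\tau=\alpha q$, the condition $\tau>0$ forces $q,\alpha>0$, and hence $\beta=0$. Existence and uniqueness are proved in Proposition~\ref{prop:posed}, and convergence in Proposition~\ref{prop:coupling}.
\end{proof}

Two remarks are in order.
\begin{enumerate}
\item As in the original statement, no limit is asserted in case~\ref{IV}. \citet{cmy2025} conjecture one, and we do not address that conjecture.
\item Cases~\ref{I}--\ref{III} are exactly those where $\alpha\beta=0$. This is why one proof suffices: over a bounded time interval, the noise that a neuron receives from the masks of the others has total variance $O(\alpha_n\beta_n)$.
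\end{enumerate}

\section{Pathwise form of the limits}\label{sec:paths}

The proof attaches to each neuron $i$ an independent copy $Y^i$ of a process with marginals $\rho$, defined in Section~\ref{sec:limit}. We record here what it says about trajectories. Nothing in this section is used later.

\begin{proposition}[Convergence of trajectories]\label{prop:paths}
Fix $r,K\in\NN^*$ and $T>0$. Under the assumptions of Theorem~\ref{thm:main}, the following converge in distribution to $(Y^1,\dots,Y^r)$:
\begin{itemize}
\item in case~\ref{I}, the sequence $(X^1_k,\dots,X^r_k)_{k\le K}$;
\item in case~\ref{II}, the piecewise affine path equal to $(X^1_k,\dots,X^r_k)$ at time $k\tau_n$, for the uniform topology on $[0,T]$;
\item in case~\ref{III}, the path $t\mapsto(X^1_{\lfloor t/\tau_n\rfloor},\dots,X^r_{\lfloor t/\tau_n\rfloor})$, for the Skorokhod topology on $[0,T]$.
\end{itemize}
\end{proposition}

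\begin{proof}
By Proposition~\ref{prop:coupling}, we may replace $X^i_k$ with $Y^i_{kh_n}$, where $h_n$ is the mesh defined in Section~\ref{sec:coupling}. This settles case~\ref{I}, where $h_n=1$, and case~\ref{II}, where $h_n=\tau_n$ and $Y^i$ is Lipschitz. In case~\ref{III}, the path $(Y^1,\dots,Y^r)$ is almost surely piecewise constant, with locally finitely many jumps and none at $T$. Sampling moves a jump at time $s$ to time $\tau_n\lceil s/h_n\rceil$, which tends to $s$ because $h_n\sim\tau_n$. For large $n$, the sampled path thus takes the same values in the same order, with converging jump times. This implies Skorokhod convergence.
\end{proof}

The first two statements are due to \citet{cmy2025}. The third answers the question raised at the end of their introduction.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

From now on we are in one of the cases~\ref{I}--\ref{III}, and $T>0$ is an arbitrary time horizon. Constants $C$, including those implicit in $O(\cdot)$, are deterministic. They may depend on $\phi$, $y$, $T$ and the sequences $(\tau_n)$, $(q_n)$, but not on $n$, $i$ or $k$.

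\subsection{Preliminaries}

Every predictor $f(\mu)$ lies in the ball $B=\{u\in\RR^m:|u|\le\sup|\phi|\}$. On $\RR^p\times B$, define
\[
b(x,u)=-D\phi(x)^\top\big(u-y+\beta\phi(x)\big),\qquad\text{so that}\qquad b(\cdot,f(\mu))=-\nabla V[\mu]-\beta\nabla P .
\]
As a product of bounded Lipschitz maps, $b$ is bounded and Lipschitz. In cases~\ref{II} and~\ref{III} respectively, let
\[
G_u\psi(x)=\nabla\psi(x)\cdot b(x,u)\qquad\text{and}\qquad G_u\psi(x)=\frac{\psi(x+\alpha b(x,u))-\psi(x)}{\alpha}.
\]
A \emph{weak solution} is a curve $\rho\in\Cc(\RR_+;\Pp_1)$ that satisfies, with $u_s=f(\rho_s)$,
\begin{equation}\label{eq:weak}
\int\psi\dd\rho_t=\int\psi\dd\mu_0+\int_0^t\!\!\int G_{u_s}\psi\dd\rho_s\dd s\qquad\text{for all $t$ and all }\psi\in\Cc^\infty_c(\RR^p).
\end{equation}
Larger classes of test functions are discussed after Proposition~\ref{prop:posed}.

Besides Gr\"onwall's lemma, Doob's $L^2$ inequality and Picard iteration, we use two textbook facts. The first is uniqueness for the \emph{linear} continuity equation \citep[Proposition~8.1.7]{ags2008}: if a field $v_t(x)$ is continuous, bounded, and Lipschitz in $x$ uniformly in $t$, then at most one narrowly continuous curve of probability measures starts at $\mu_0$ and solves $\partial_t\rho_t+\nabla\cdot(v_t\rho_t)=0$ in the sense of distributions. It serves only for the uniqueness claim in case~\ref{II}. The second is the law of large numbers in $W_1$.

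\begin{lemma}\label{lem:LLN}
If $\hat\nu^n$ is the empirical measure of $n$ independent samples from $\nu\in\Pp_1$, then $\E W_1(\hat\nu^n,\nu)\to0$.
\end{lemma}

\begin{proof}
Given $\delta>0$, choose a measurable map $S$ with finite range such that $\int|x-S(x)|\dd\nu\le\delta$. Then $\E W_1(\hat\nu^n,\nu)\le2\delta+\E W_1(S_\#\hat\nu^n,S_\#\nu)$. The last term tends to $0$, because each of the finitely many empirical frequencies converges in $L^1$.
\end{proof}

\subsection{The limit neuron and well-posedness}\label{sec:limit}

\paragraph{Limit dynamics.}
Let $\xi\sim\mu_0$. In case~\ref{I}, take $U_1,U_2,\dots$ i.i.d.\ uniform on $[0,1]$ and independent of $\xi$, and set
\[
Y_0=\xi,\qquad Y_{k+1}=Y_k+\alpha\mathbf 1_{\{U_{k+1}\le q\}}\,b(Y_k,f(\rho_k)).
\]
By induction, $\Law(Y_k)=\rho_k\in\Pp_1$.

In the other cases, the neuron is driven by a \emph{clock} $A$. In case~\ref{II}, $A_t=t$. In case~\ref{III}, $A_t=\alpha N_t$, where $N$ is a Poisson process of rate $1/\alpha$ independent of $\xi$. For a continuous curve $u$ in $B$, let $Y^u$ solve
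\begin{equation}\label{eq:Y}
Y^u_t=\xi+\int_{(0,t]}b(Y^u_{s-},u_s)\dd A_s .
\end{equation}
This is a Lipschitz ODE in case~\ref{II}, and an explicit recursion over the jumps of $N$ in case~\ref{III}. Both clocks have independent increments and satisfy $\E A_t=t$. Hence
\begin{equation}\label{eq:clock}
\E\int_{(0,t]}H_s\dd A_s=\int_0^t\E H_s\dd s
\end{equation}
for every bounded left-continuous process $H$ adapted to the filtration of $(\xi,A)$. Indeed, this is immediate for step processes, and extends by dominated convergence. Note also that $Y^u_{s-}=Y^u_s$ almost surely for each $s$.

\begin{proposition}\label{prop:posed}
In cases~\ref{II} and~\ref{III}, there is a unique weak solution $\rho$. The process $Y=Y^{f(\rho)}$ satisfies $\Law(Y_t)=\rho_t$ and, for all $s,t\ge0$,
\begin{equation}\label{eq:lip}
\E|Y_t-Y_s|+|f(\rho_t)-f(\rho_s)|\le C|t-s| .
\end{equation}
\end{proposition}

\begin{proof}
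It suffices to work on $[0,T]$, since solutions on different horizons then agree by uniqueness.

\emph{Step 1: Frozen predictor.} Fix $u\in\Cc([0,T];B)$. By~\eqref{eq:Y}, $\E|Y^u_t-Y^u_s|\le\sup|b|\,|t-s|$, so $t\mapsto\Law(Y^u_t)$ is a Lipschitz curve in $\Pp_1$. The chain rule in case~\ref{II}, or a telescoping sum in case~\ref{III}, gives
\begin{equation}\label{eq:chain}
\psi(Y^u_t)=\psi(\xi)+\int_{(0,t]}G_{u_s}\psi(Y^u_{s-})\dd A_s .
\end{equation}
By~\eqref{eq:clock}, this curve therefore solves~\eqref{eq:weak}, which is a linear equation when $u$ is fixed. It is the only solution. In case~\ref{II}, this is the fact recalled above. In case~\ref{III}, we have $\sup|G_{u_s}\psi|\le\frac2\alpha\sup|\psi|$. The difference $\sigma$ of two solutions thus satisfies $\|\sigma_t\|_{\rm TV}\le\frac2\alpha\int_0^t\|\sigma_s\|_{\rm TV}\dd s$ in total variation norm, and vanishes by Gr\"onwall's lemma.

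\emph{Step 2: Fixed point.} By Step~1, the weak solutions are exactly the curves $\Law(Y^u_t)$ for which $u$ is a fixed point of the map $\Phi(u)_t=\E\phi(Y^u_t)$, which sends $\Cc([0,T];B)$ to itself. By~\eqref{eq:Y} and~\eqref{eq:clock},
\[
\E|Y^u_t-Y^{u'}_t|\le C\int_0^t\big(\E|Y^u_s-Y^{u'}_s|+|u_s-u'_s|\big)\dd s .
\]
Gr\"onwall's lemma yields $|\Phi(u)_t-\Phi(u')_t|\le C\int_0^t|u_s-u'_s|\dd s$. The $j$-th iterate of $\Phi$ is then $(CT)^j/j!$-Lipschitz for the uniform norm, so $\Phi$ has a unique fixed point. Finally, \eqref{eq:lip} follows from the first bound of Step~1, since $\phi$ is Lipschitz.
\end{proof}

\citet{cmy2025} allow more test functions, which can only shrink the set of solutions. Our solution meets their requirements as well. It is $W_1$-Lipschitz, and~\eqref{eq:chain} gives~\eqref{eq:weak} in case~\ref{II} for every $\psi\in\Cc^1$ for which the integrals converge absolutely. In case~\ref{III} it gives~\eqref{eq:weak} for every bounded continuous $\psi$, with an integrand that is continuous in $s$.

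\subsection{One estimate for the three limits}\label{sec:coupling}

\paragraph{Coupling.}
Let $Y^1,Y^2,\dots$ be independent copies of $Y$, built from independent copies $\xi^i$, $(U^i_k)$, $N^i$ of its ingredients. We start~\eqref{eq:GD} from these $\xi^i$, and choose a time grid $t_k=kh_n$ and the masks as follows.
\begin{center}
\begin{tabular}{cll}
\hline
Case & Mesh $h_n$ & Neuron $i$ is active at step $k$ when\\
\hline
\ref{I} & $1$ & $U^i_k\le q_n$\\
\ref{II} & $\tau_n$ & an independent $\mathrm{Bernoulli}(q_n)$ variable equals $1$\\
\ref{III} & $-\alpha\log(1-q_n)$ & $N^i$ has a jump in $(t_{k-1},t_k]$\\
\hline
\end{tabular}
\end{center}
In case~\ref{III}, $q_n=\tau_n/\alpha_n\to0$, so $h_n$ is well defined for large $n$ and $h_n\sim\alpha q_n\sim\tau_n$. A cell contains a jump with probability $1-e^{-h_n/\alpha}=q_n$. In every case, the initialization and the masks therefore have exactly the joint law prescribed in Section~\ref{sec:setup}.

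Let $\Ff_k$ be generated by all the $\xi^i$, the masks up to step $k$, and the variables $(U^i_\ell)_{\ell\le k}$ in case~\ref{I} or $(N^i_s)_{s\le t_k}$ in case~\ref{III}. Write $\E_k=\E[\,\cdot\mid\Ff_k]$. Then $X^i_k$ and $Y^i_{t_k}$ are $\Ff_k$-measurable, and the masks of step $k+1$ are independent of $\Ff_k$. Since $\alpha\beta=0$, we have
\[
\eps_n:=\frac1n+\alpha_n\beta_n+|\tau_n-\tau|+|\alpha_n-\alpha|+|\beta_n-\beta|\longrightarrow0 .
\]

\begin{proposition}\label{prop:coupling}
For $n$ large enough and every $i\le n$,
\begin{equation}\label{eq:main}
\E\max_{k\le T/\tau_n}|X^i_k-Y^i_{t_k}|^2\le C\eps_n .
\end{equation}
Consequently, the convergence claims of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
In Steps~1 and~2, we fix $i$ and $k$ and write $a=\tau_n(1+\eta^i_{k+1})$ for the step size of the neuron. It equals $\alpha_n$ if the neuron is active and $0$ otherwise, so $\E_ka=\tau_n$ and $\E_ka^2=\alpha_n\tau_n$.

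\medskip
\emph{Step 1: One step of the trained neuron.} If $a\ne0$, then $\eta^i_{k+1}/n=\beta_n-1/n$. Since $\nabla P=D\phi^\top\phi$, the update~\eqref{eq:GD} is exactly
\begin{equation}\label{eq:X-step}
X^i_{k+1}-X^i_k=a\,(\hat v+w),
\end{equation}
where
\[
\hat v=b(X^i_k,f(\hat\mu^n_k))+\big(\beta-\beta_n+\tfrac1n\big)\nabla P(X^i_k),\qquad
w=-\frac1n\sum_{j\ne i}\eta^j_{k+1}\,D\phi(X^i_k)^\top\phi(X^j_k).
\]
Here $\hat v$ is $\Ff_k$-measurable. Given $\Ff_k$, the vector $w$ is independent of $a$ and is a sum of independent centered terms. In particular, $\E_k|w|^2\le C/(nq_n)=C\beta_n$.

\medskip
\emph{Step 2: One step of the limit neuron.} Let $v=b(Y^i_{t_k},f(\rho_{t_k}))$. We claim that
\begin{equation}\label{eq:Y-step}
Y^i_{t_{k+1}}-Y^i_{t_k}=a\,v+R,\qquad\text{with}\qquad|\E_kR|+\E_k|R|^2\le C\tau_n\eps_n .
\end{equation}
\begin{itemize}
\item In case~\ref{I}, $|R|\le C$ always, and $|R|\le C|\alpha_n-\alpha|$ unless $U^i_{k+1}$ falls between $q$ and $q_n$. The latter event has probability $|\tau_n/\alpha_n-\tau/\alpha|\le C\eps_n$. The claim follows because $\tau_n$ is bounded away from $0$.
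\item In case~\ref{II}, the integrand in~\eqref{eq:Y} is $C$-Lipschitz in time, so $R=(\tau_n-a)v+O(\tau_n^2)$. The factor $\tau_n-a$ is centered with variance at most $\alpha_n\tau_n$. The claim follows because $\tau_n\le\alpha_n\le\eps_n$.
\item In case~\ref{III}, let $J\sim\mathrm{Poisson}(h_n/\alpha)$ count the jumps of $N^i$ in $(t_k,t_{k+1}]$. If $J=0$, then $R=0$. If there is a single jump, at time $s$, then $R=\alpha b(Y^i_{t_k},f(\rho_s))-\alpha_nv$, which is $O(h_n+|\alpha_n-\alpha|)$ by~\eqref{eq:lip}. If $J\ge2$, then $|R|\le CJ$. Since $h_n\le C\tau_n\le C\eps_n$, we obtain
\[
|R|+|R|^2\le C\eps_nJ+CJ(J-1).
\]
The claim follows because $\E_kJ=h_n/\alpha$ and $\E_k[J(J-1)]=(h_n/\alpha)^2$.
\end{itemize}

\emph{Step 3: Summing the errors.} Let
\[
e^i_k=X^i_k-Y^i_{t_k},\qquad d_k=\max_{i\le n}\,\E\max_{\ell\le k}|e^i_\ell|^2 .
\]
Each $d_k$ is finite, since $e^i_0=0$ and the increments of $e^i$ are square integrable. The vectors $\phi(Y^j_{t_k})$ are bounded and i.i.d.\ with mean $f(\rho_{t_k})$, and $|\phi(X^j_k)-\phi(Y^j_{t_k})|\le C|e^j_k|$. Hence $\E|f(\hat\mu^n_k)-f(\rho_{t_k})|^2\le C(d_k+1/n)$. As $b$ is Lipschitz and $\nabla P$ is bounded, this gives
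\[
\E|\hat v-v|^2\le C(d_k+\eps_n).
\]
Subtracting~\eqref{eq:Y-step} from~\eqref{eq:X-step}, we find that $\Delta_k:=e^i_{k+1}-e^i_k=a(\hat v-v+w)-R$. Therefore
\begin{align*}
\E\big|\E_k\Delta_k\big|^2&=\E\big|\tau_n(\hat v-v)-\E_kR\big|^2\le C\tau_n^2(d_k+\eps_n),\\
\E|\Delta_k|^2&\le2\alpha_n\tau_n\big(\E|\hat v-v|^2+C\beta_n\big)+2\E|R|^2\le C\tau_n(d_k+\eps_n).
\end{align*}
Now write $e^i_k=\sum_{\ell<k}\E_\ell\Delta_\ell+\sum_{\ell<k}(\Delta_\ell-\E_\ell\Delta_\ell)$. We apply the Cauchy--Schwarz inequality to the first sum, and Doob's inequality to the second, which is a martingale. For $k\le T/\tau_n$, this yields
\[
\E\max_{\ell\le k}|e^i_\ell|^2\le2k\sum_{\ell<k}\E\big|\E_\ell\Delta_\ell\big|^2+8\sum_{\ell<k}\E|\Delta_\ell|^2\le C\tau_n\sum_{\ell<k}(d_\ell+\eps_n).
\]
The right-hand side does not depend on $i$, so it bounds $d_k$. By induction, $d_k+\eps_n\le(1+C\tau_n)^k\eps_n\le e^{CT}\eps_n$, which proves~\eqref{eq:main}.

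\medskip
\emph{Step 4: Empirical measures.} In case~\ref{I}, fix $k$ and let $t=t_k=k$. In the other cases, fix $t$ and let $k=\lfloor t/\tau_n\rfloor$, so that $t_k\to t$. Choose $T\ge\sup_nk\tau_n$. Pairing $X^i_k$ with $Y^i_t$ gives
\[
\E W_1(\hat\mu^n_k,\rho_t)\le\sqrt{d_k}+\E|Y_{t_k}-Y_t|+\E W_1\Big(\frac1n\sum_{i=1}^n\delta_{Y^i_t},\rho_t\Big).
\]
The first term tends to $0$ by~\eqref{eq:main}. The second is zero in case~\ref{I}, and otherwise tends to $0$ by~\eqref{eq:lip}. The third tends to $0$ by Lemma~\ref{lem:LLN}.
\end{proof}

\end{document}
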